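\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\renewcommand{\div}{\operatorname{div}}
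\newcommand{\tr}{\operatorname{tr}}

\title[Nash Equilibria with a Shared Cost]{Mean Field Limit of Nash Equilibria with a Shared Analytic Cost: An Attrition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a game of $M$ defenders diffusing on the flat torus. Each pays for its own motion, and all pay the same loss, which depends on the transport distance to a prescribed attacker distribution. The loss has weight $\vartheta M$, so that the marginal cost of one defender is a multiple of the Kantorovich potential. We show that, for analytic data, closed-loop Nash equilibria are governed by a new system of two master equations in place of the Mean-Field Game (MFG). Whenever this system has an analytic solution, the equilibrium is unique for large $M$ and its feedback converges at rate $1/M$. We construct such a solution when the horizon is short, or $\vartheta$ is small, or the noise is large, and we prove that the Sinkhorn-regularized attrition model has analytic data. For small $\vartheta$ and a nondegenerate initial density, the limiting loss differs from that of the MFG by an explicit second variation, which can have either sign.

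For the unregularized Wasserstein distance we do not identify the limit. For a tracking cost with nondegenerate attacker densities, we show that classical equilibria cannot converge to the MFG uniformly in the initial state. For the attrition cost and approximate equilibria with bounded speeds, we show that weights $O(\sqrt M)$ produce no defense, while all weights of larger order, up to $O(M)$, sustain every bounded feedback.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and Organization of the Paper}

Mean-field games (MFGs) replace a game among many similar agents by a Hamilton--Jacobi--Bellman equation coupled with a Fokker--Planck equation \cite{LL}. When the population has a collective objective, the usual coupling is the first variation of that objective. The resulting potential MFG is the optimality system of a central planner \cite{LL,HS}.

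Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan \cite{src} apply this principle to the protection of high-value units (HVUs). They start from a game in which each of $M$ defenders pays for its own motion and for the risk to the HVU. This risk is the same for all defenders, and it depends on the Wasserstein distance between the two swarms. They propose to approximate the game by an MFG coupled through a Kantorovich potential, prove local existence for that system, and solve its Sinkhorn regularization numerically. The passage from the game to the MFG is formal.

The available convergence theory does not cover this passage. Closed-loop equilibria have been shown to converge to MFGs by the master equation \cite{CDLL}, by compactness \cite{La,Dj}, and by non-asymptotic estimates \cite{CJR}. In these works the effect of one player on the cost of another is small when the population is large. With a shared cost, a defender affects everyone else exactly as much as it affects itself. If it has an incentive of order one to move, then every pairwise effect is of order one. Open-loop and closed-loop equilibria are known to remain apart in explicitly solvable games, such as the linear-quadratic public good model of \cite{FN} and the singular Dyson game of \cite{CCP}. We know of no general description of the limit for a shared cost.

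In this paper, we determine that limit for analytic data. A defender who moves causes each of the others to react by $O(1/M)$. Together these reactions change the shared loss as much as the original move does. The limit is therefore a pair of master equations, one for the shared loss and one for the private effort (Problem~\ref{prob}).

Our main result is Theorem~\ref{thm:main}. For any horizon, noise level and weight for which this system has an analytic solution, the game with $M$ large has exactly one Nash equilibrium among bounded, history-dependent strategies. Its feedback is within $C/M$ of the limiting one. An analytic solution exists if the horizon is short, or the weight is small, or the noise is large. The result applies to the Sinkhorn-regularized attrition model with an analytic attrition function and any continuous attacker trajectory, including one with finitely many attackers.

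The main difficulty is that the limit system loses derivatives in the measure variable, and its linearization can grow like $e^{c\sqrt n\,t}$ at frequency $n$ (Remark~\ref{rem:ill}). Related instabilities of Nash systems were found in \cite{BS}. We use Cauchy's majorant series in all $dM$ space variables, where symmetry makes the estimates independent of $M$. A shrinking radius of analyticity, as in \cite{Ch}, recovers one derivative. To keep the radius positive on a long interval, we treat the leading terms as transport and close the estimate with the smoothing effect of each player's own noise.

For small weights, we then compute the leading gap between this limit and the MFG (Theorem~\ref{thm:gap}). For a nonincreasing concave attrition function, the MFG overestimates the survival probability of the HVU. For an exponential one, it can underestimate it. Our results for the unregularized Wasserstein distance are less complete, because that cost is not analytic. In the tracking model, we rule out uniform convergence of classical equilibria to the MFG (Theorem~\ref{thm:nogo}). In the attrition model, we find the weight at which approximate equilibria with bounded speeds pass from no defense to arbitrary behavior (Theorem~\ref{thm:threshold}).

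Subsection~\ref{sec:OT} fixes the notation, and Section~\ref{sec:mot} gives an explicit example. Section~\ref{sec:model} defines the finite game, and Section~\ref{sec:MF} formulates the limit problem. Section~\ref{sec:main} proves existence and convergence. Section~\ref{sec:gap} compares the limit with the MFG, and Section~\ref{sec:W2} treats the unregularized distance.

\subsection{Optimal Transport and Derivatives in the Measure}\label{sec:OT}

Let $\cP$ be the set of probability measures on $\T^d=\R^d/\mathbb Z^d$, with the Wasserstein distances $W_1$ and $W_2$. Put $\cT_0=\frac12W_2^2$. For $\eta>0$, let $k(x,y)=\sum_{n\in\mathbb Z^d}e^{-|x-y-n|^2/2\eta}$. The \textbf{Sinkhorn cost} is
\[
\cT_\eta(m,\mu)=\eta\min_\pi\Big\{-\int\log k\,d\pi+\operatorname{Ent}(\pi\,|\,m\otimes\mu)\Big\},
\]
where $\pi$ ranges over the couplings of $m$ and $\mu$. By duality (see \cite{Fe}),
\begin{equation}\label{eq:dual}
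\cT_\eta(m,\mu)=\eta\max_{\psi\in C(\T^d)}\Big\{\int\psi\,d\mu-\int\log\cK\psi\,dm\Big\},
\qquad \cK\psi=\int k(\cdot,y)e^{\psi(y)}d\mu(y).
\end{equation}
The equation
\begin{equation}\label{eq:schr}
e^{\psi(y)}\int\frac{k(x,y)}{\cK\psi(x)}\,dm(x)=1,\qquad y\in\T^d,
\end{equation}
has a real solution, and every real solution is a maximizer.

For $\eta\ge0$, the cost $\cT_\eta$ is convex in $m$ and $W_1$-Lipschitz in both arguments. Its first variation in $m$ is the \textbf{Kantorovich potential} $\varphi_{m\to\mu}$, which equals $-\eta\log\cK\psi$ when $\eta>0$. When $\eta=0$, the potentials are uniformly Lipschitz and uniformly semiconcave. If $\mu$ has a positive density, they are unique up to constants and continuous in $(m,\mu)$ after normalization. If $m$ has a density, then $\int|D\varphi_{m\to\mu}|^2dm=W_2^2(m,\mu)$; see \cite{Sa}.

As in \cite{CDLL}, the first variation of $f:\cP\to\R$ is a continuous function with
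\[
f(m')-f(m)=\int_0^1\!\!\int\frac{\delta f}{\delta m}\big((1-s)m+sm',y\big)\,d(m'-m)(y)\,ds,
\]
and $D_mf(m,y)=D_y\frac{\delta f}{\delta m}(m,y)$. For $\bx\in(\T^d)^M$ we write $m_\bx=\frac1M\sum_j\delta_{x_j}$ and $D_j=D_{x_j}$. Then $D_j[f(m_\bx)]=\frac1MD_mf(m_\bx,x_j)$.

\section{Motivation}\label{sec:mot}

The following computation is a variant of the example in \cite{FN}. Let $M$ agents move on the line by $dX^k=u^kdt+\sqrt{2\varepsilon}\,dW^k$, and let $\bar X$ be their centroid. Agent $k$ minimizes
\[
\E\int_0^T\Big(\frac{\vartheta M}2\bar X_t^2+\frac12|u^k_t|^2\Big)dt .
\]
Its marginal cost is of order one. The associated potential MFG has the feedback $-p(t)\bar x$, where
\[
-\dot p=\vartheta-p^2,\qquad p(T)=0.
\]
If the agents observe one another, the equilibrium values are $\frac M2p(t)\bar x^2+c(t)$. The feedback is again $-p(t)\bar x$, but now
\[
-\dot p=\vartheta-\Big(2-\frac1M\Big)p^2,\qquad p(T)=0.
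\]
The two equations do not agree as $M\to\infty$. Each agent works less, because it expects the others to make up part of the difference.

In this example all agents use the same control, so a single function describes the equilibrium. For a transport cost, the effort of an agent depends on where it is. We must then follow the shared loss and the private effort separately.

\section{Population-wise Models}\label{sec:model}

\subsection{The Shared Loss}

Let $a(t,m)\ge0$ and $L(t,q,m)$ be continuous, with $t\in[0,T]$, $q\in[0,1]$ and $m\in\cP$. The loss of a defender flow $(m_t)$ is
\[
\Phi(m)=\int_0^TL(t,Q_t,m_t)\,dt,\qquad \dot Q_t=-Q_t\,a(t,m_t),\quad Q_0=1.
\]
In both examples below, the attackers follow a given continuous curve $\mu_t\in\cP$.

\begin{example}[Attrition]\label{ex:att}
Let $a(t,m)=d^{att}(\cT_\eta(m,\mu_t))$ and $L=d^H(t)\,q$. Here $d^{att}\ge0$, and the continuous function $d^H>0$ is the rate at which the attackers damage the HVU. Then $Q_t$ is the survival probability of the attackers, and $e^{-\Phi}$ is that of the HVU. This is the model of \cite[Section 3]{src}.
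\end{example}

\begin{example}[Tracking]\label{ex:track}
Let $a=0$ and $L=\cT_\eta(m,\mu_t)$. This is the prototype of \cite[Section 2]{src}.
\end{example}

\subsection{The $M$-Player Model}

A \emph{strategy} $u^k$ is a bounded, progressively measurable function of the paths of all defenders. For a profile $u=(u^1,\dots,u^M)$, Girsanov's theorem gives a unique law under which
\[
dX^k_t=u^k_t\,dt+\sqrt{2\varepsilon}\,dW^k_t,\qquad X_0\sim m_0^{\otimes M},
\]
where $\varepsilon>0$ and the $W^k$ are independent Brownian motions. Let $m^M_t=m_{X_t}$, and let $(\cF_t)$ be the filtration of $X$. Defender $k$ minimizes
\[
J_k(u)=\E\Big[\theta\,\Phi(m^M)+\frac12\int_0^T|u_t^k|^2dt\Big].
\]
This is the cost of \cite[Section 3.2]{src} with Pareto weight $\alpha$, where $\theta=(1-\alpha)/2\alpha$. A profile is a \emph{$\kappa$-Nash equilibrium} if no defender can gain more than $\kappa$ by changing its strategy. For $\kappa=0$ it is a \emph{Nash equilibrium}. Profiles that agree almost everywhere are identified.

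One defender changes $\Phi$ by $O(1/M)$. Except in Subsection~\ref{sec:threshold}, we therefore take
\[
\theta=\vartheta M,\qquad\vartheta>0.
\]
The dependence of $\alpha$ on $M$ is not specified in \cite{src}. Theorem~\ref{thm:threshold} shows that, with bounded speeds, a fixed $\alpha$ leads to no defense at all.

A \emph{symmetric pair} $Y=(V,U)$ consists of two functions of $(t,q,\bx)$, with $V$ symmetric in $x_1,\dots,x_M$ and $U$ symmetric in $x_2,\dots,x_M$. We write $U^k$ for $U$ with $x_1$ and $x_k$ exchanged, and set
\[
A_k=A_k[Y]=MD_kV+D_kU^k,\qquad \cL=\partial_t+\varepsilon\Delta_\bx-q\,a(t,m_\bx)\,\partial_q .
\]
Consider the system
\begin{equation}\label{eq:M}
\begin{cases}
\cL V-\sum_jA_j\cdot D_jV+\vartheta L(t,q,m_\bx)=0,\\[2pt]
\cL U-\sum_jA_j\cdot D_jU+\frac12|A_1|^2=0,\\[2pt]
V(T)=U(T)=0.
\end{cases}
\end{equation}
By It\^o's formula, under the feedback $u^k=-A_k$, the function $V/\vartheta$ is the expected remaining loss and $U^k$ is the expected remaining effort of defender $k$. A \emph{classical solution} is a symmetric pair that is $C^1$ in $(t,q)$ and $C^2$ in $\bx$ on the closed domain.

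\begin{lemma}\label{lem:nash}
If \eqref{eq:M} has a classical solution, then $u^k_t=-A_k(t,Q_t,X_t)$ is the only Nash equilibrium, from any initial time and state. In particular, the classical solution is unique.
\end{lemma}

\begin{proof}
Fix a profile $u$, and let $\mathcal V^k_t$ be the conditional expectation of the remaining cost of defender $k$. By martingale representation,
\[
d\mathcal V^k=-\big(\theta L+\tfrac12|u^k|^2\big)dt+\sum_jZ^k_j\cdot(dX^j-u^jdt).
\]
The martingale part is bounded, so $\int|Z|^2dt$ has all moments. If defender $k$ switches to $\tilde u$, its cost changes by
\[
\frac12\,\tilde\E\int_0^T\big(|\tilde u+Z^k_k|^2-|u^k+Z^k_k|^2\big)dt,
\]
where $\tilde\E$ refers to the new law. Take $\tilde u=-Z_k^k$ where $|Z_k^k|\le n$, and $\tilde u=u^k$ elsewhere. We see that $u$ is a Nash equilibrium if and only if $u^k=-Z^k_k$ for all $k$.

The functions $v^k=MV+U^k$ satisfy $D_kv^k=A_k$. Along the profile $u$,
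\[
dv^k=\Big(-\theta L-\tfrac12|A_k|^2+\sum_j(u^j+A_j)\cdot D_jv^k\Big)dt+\sum_jD_jv^k\cdot(dX^j-u^jdt).
\]
If $u^j=-A_j$ for all $j$, then $\mathcal V^k=v^k$ and $Z^k_k=A_k$, so $u$ is an equilibrium. Conversely, for any equilibrium the drift of $\mathcal V^k-v^k$ is bounded by
\[
C\sum_j|u^j+A_j|=C\sum_j|Z^j_j-D_jv^j|.
\]
It\^o's formula for $e^{\gamma t}\sum_k|\mathcal V^k-v^k|^2$, with $\gamma$ large, now gives $Z^k_j=D_jv^k$. Hence $u^k=-A_k$.
\end{proof}

\section{Mean-Field Models}\label{sec:MF}

\subsection{Mean-Field Control Problem}

If the controls are functions of the noises only, then $J_k$ differs from $\E[\theta\Phi+\frac12\sum_j\int|u^j|^2]$ by terms that defender $k$ cannot affect. The planner's optimum is then an open-loop equilibrium. Its mean-field version is to minimize
\begin{equation}\label{eq:MFC}
\vartheta\Phi(m)+\frac12\int_0^T\!\!\int|u|^2dm_t\,dt
\quad\text{subject to}\quad \partial_tm-\varepsilon\Delta m+\div(um)=0,\quad m(0)=m_0.
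\end{equation}
The optimality system is the potential MFG
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tw-\varepsilon\Delta w+\frac12|Dw|^2=\vartheta F[m](t,x),&w(T)=0,\\
\partial_tm-\varepsilon\Delta m-\div(mDw)=0,&m(0)=m_0,
\end{cases}
\end{equation}
where $F[m](t,\cdot)$ is the first variation of $\Phi$ with respect to $m_t$. In Example~\ref{ex:track}, $F=\varphi_{m_t\to\mu_t}$. In Example~\ref{ex:att},
\[
F=-\Big(\int_t^Td^H(s)Q_s\,ds\Big)\,(d^{att})'\big(\cT_\eta(m_t,\mu_t)\big)\,\varphi_{m_t\to\mu_t}.
\]
The attrition system of \cite{src} has $d^H(t)Q_t$ in place of the integral. We compare our limit with \eqref{eq:MFG}, in which the whole functional $\Phi$ is differentiated.

\subsection{Closed-Loop Formulation}

For a vector field $A(t,q,y,m)$, let
\[
\cG_Af=\partial_tf-q\,a(t,m)\,\partial_qf+\int\big[\varepsilon\div_yD_mf(m,y)-A(t,q,y,m)\cdot D_mf(m,y)\big]dm(y).
\]
This is the derivative of $f$ along the flow
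\begin{equation}\label{eq:flow}
\partial_tm-\varepsilon\Delta m-\div\big(m\,A(t,Q_t,\cdot,m_t)\big)=0,\qquad\dot Q_t=-Q_t\,a(t,m_t).
\end{equation}

\begin{problem}\label{prob}
Find $V(t,q,m)$ and $U(t,q,x,m)$, vanishing at $t=T$, such that
\begin{equation}\label{eq:limit}
\begin{cases}
\cG_AV+\vartheta L=0,\\[2pt]
\cG_AU+\varepsilon\Delta_xU-A\cdot D_xU+\frac12|A|^2=0,\\[2pt]
A(t,q,x,m)=D_mV(t,q,m,x)+D_xU(t,q,x,m).
\end{cases}
\end{equation}
\end{problem}

\begin{remark}
Evaluate $w=\frac{\delta V}{\delta m}+U$ along \eqref{eq:flow}, so that $Dw=A$. Differentiating the first equation in $m$ and adding the second gives, up to a function of $t$,
\[
-\partial_tw-\varepsilon\Delta w+\tfrac12|Dw|^2=\vartheta\frac{\delta L}{\delta m}-Q_t\,\partial_qV\frac{\delta a}{\delta m}-\int D_mV(m_t,y)\cdot\frac{\delta A}{\delta m}(y,m_t,x)\,dm_t(y).
\]
In our examples, the first two terms on the right are multiples of the Kantorovich potential. The last term is the effect on the loss of the other defenders' reaction. It involves the feedback at neighboring distributions, so it cannot be computed from a single flow.
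\end{remark}

\section{Existence and Convergence}\label{sec:main}

We first introduce norms that behave well as $M\to\infty$ and check that the Sinkhorn cost is bounded in them. We then prove a stability estimate for \eqref{eq:M} that is uniform in $M$. Existence, uniqueness and convergence all follow from it.

\subsection{Assumptions}

For a smooth function $f$ on $[0,1]\times(\T^d)^M$, put
\[
\|f\|_r=\sum_\beta\frac{r^{|\beta|}}{\beta!}\|\partial^\beta f\|_\infty,\qquad|f|_r=(1+\partial_r)\|f\|_r,
\]
where $\beta$ runs over the multi-indices in the $1+dM$ scalar variables. For vectors and pairs we add the norms of the components. Regarding $\|f\|$ as a power series in $r$, we write $\ll$ for inequality between all coefficients. The following facts come directly from the Leibniz and chain rules.
\begin{enumerate}
\item[(N1)] $\|fg\|\ll\|f\|\,\|g\|$ and $|fg|_r\le|f|_r|g|_r$. Also, $\sum_i\|\partial_if\|_r=\partial_r\|f\|_r\le\|f\|_{r'}/(r'-r)$ for $r<r'$.
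\item[(N2)] Setting some of the $x_j$ equal to one another does not increase $\|f\|_r$.
\item[(N3)] If $f$ is symmetric in $l$ variables that include $x_j$, then $\|D_jf\|\ll\frac1l\partial_r\|f\|$.
\end{enumerate}

\begin{definition}
For a continuous function $f(t,q,y_1,\dots,y_n,m)$, let
\[
f^{[M]}(t,q,\bx)=f(t,q,x_1,\dots,x_n,m_\bx).
\]
We say that $f\in\cA^n$ if $\sup_{M>n}\sup_t\|f^{[M]}(t)\|_r<\infty$ for some $r>0$. An analytic solution of Problem~\ref{prob} is a solution with $V\in\cA^0$ and $U\in\cA^1$ that is $C^1$ in time.
\end{definition}

Lemma~\ref{lem:comp} below shows that functions in $\cA^n$ have all the other derivatives used in \eqref{eq:limit}.

\begin{hyp}\label{ass}
The functions $L$ and $a\ge0$ belong to $\cA^0$.
\end{hyp}

\subsection{Regularity of the Data}

\begin{proposition}\label{prop:sink}
Let $\eta>0$, and let $d^{att}$ be real-analytic near the range of $\cT_\eta$. Then Examples~\ref{ex:att} and \ref{ex:track} satisfy Assumption~\ref{ass}, for every continuous curve $\mu_t$.
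\end{proposition}

\begin{proof}
We apply the implicit function theorem to \eqref{eq:schr}, as in \cite{CL}, but over the complex numbers. All constants are independent of the measures and of $M$.

Choose $\rho>0$ such that $0<k_-\le\operatorname{Re}k\le|k|\le k_+$ when $y$ is real and $\max_i|\operatorname{Im}x_i|\le\rho$. Let $H$ be the Banach algebra of bounded periodic holomorphic functions on the open strip. We regard $\cP$ as a subset of $H^*$.

Fix $\bar m,\mu\in\cP$, and let $\psi_0$ solve \eqref{eq:schr} for $\bar m$, with $\int\psi_0\,d\mu=0$. Then $|\psi_0|\le\log(k_+/k_-)$. For complex $\psi\in C(\T^d)$ in a ball of fixed radius around $\psi_0$, the real part of $\cK\psi$ is bounded below by a positive constant on the strip. Hence
\[
\Xi(m,\psi)(y)=e^{\psi(y)}\Big\langle m,\frac{k(\cdot,y)}{\cK\psi}\Big\rangle-1+\int\psi\,d\mu
\]
is a bounded holomorphic map from a ball of fixed radius in $H^*\times C(\T^d)$ into $C(\T^d)$. It vanishes at the center $(\bar m,\psi_0)$.

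At that point $\partial_\psi\Xi=I-(\Pi-\Pi_0)$, where $\Pi_0h=\int h\,d\mu$ and
\[
\Pi h(y)=\iint\frac{e^{\psi_0(y)}k(x,y)\,e^{\psi_0(y')}k(x,y')}{(\cK\psi_0(x))^2}\,h(y')\,d\bar m(x)\,d\mu(y').
\]
The operator $\Pi$ is Markov, preserves $\mu$, and dominates $c\,\Pi_0$ for some $c>0$. Thus $\|(\Pi-\Pi_0)^n\|\le2(1-c)^n$, and $\partial_\psi\Xi$ has a uniformly bounded inverse. We obtain a locally unique holomorphic solution $\psi(m)$ of $\Xi=0$ on a ball of fixed radius $R$ around $\bar m$ in $H^*$.

If $m$ is a probability measure in this ball, then $\psi(m)$ is real by uniqueness. Integrating $\Xi=0$ against $\mu$ gives $\int\psi(m)\,d\mu=0$, so $\psi(m)$ solves \eqref{eq:schr}. Inserting $\psi(m)$ in \eqref{eq:dual} therefore extends $\cT_\eta(\cdot,\mu)$ to a bounded holomorphic function on the ball. After reducing $R$, the same is true of $d^{att}(\cT_\eta(\cdot,\mu))$.

Let $f$ be either of these functions. Cauchy's inequality and polarization bound the multilinear norm of $D^nf(\bar m)$ by $C\,n!\,(e/R)^n$. Also, $\|\partial^\beta\delta_x\|_{H^*}\le\beta!\,\rho^{-|\beta|}$. Since $m_\bx$ is an average of $M$ functions of one point each,
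\[
\sum_{\beta\ne0}\frac{r^{|\beta|}}{\beta!}\sup_\bx\|\partial^\beta m_\bx\|_{H^*}\le(1-r/\rho)^{-d}-1 .
\]
Composing the Taylor series, we find
\[
\|f(m_\bx)\|_r\le C\sum_{n\ge0}\Big(\frac eR\big((1-r/\rho)^{-d}-1\big)\Big)^n\le2C
\]
for a small fixed $r$.
\end{proof}

For functions $f^M(t,q,\bx)$, we write $f^M\to f$ if $f$ is continuous and $\|f^M-f^{[M]}\|_\infty\to0$.

\begin{lemma}\label{lem:comp}
Let $M$ run through a subsequence of the factorials. Let $f^M$ be continuous and symmetric in $x_{n+1},\dots,x_M$, with $\sup_{M,t}\|f^M(t)\|_r<\infty$.
\begin{enumerate}
\item[(a)] If the $f^M$ are uniformly Lipschitz in $t$, then a subsequence converges.
\item[(b)] If $f^M\to f$, then $f\in\cA^n$, the derivatives below exist, and
\[
\partial_qf^M\to\partial_qf,\qquad D_if^M\to D_{y_i}f\quad(i\le n),\qquad MD_{n+1}f^M\to D_mf .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (N3), $|D_jf^M|\le C/M$ for $j>n$. So $f^M$ is uniformly Lipschitz in $q,x_1,\dots,x_n$ and, for $W_1$, in the empirical measure of the other points. Lipschitz extension and the Arzel\`a--Ascoli theorem give (a).

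For (b), fix $N>n$. The function $f^{[N]}$ is the uniform limit of the $f^M$ with their variables identified in $N$ groups of equal size. By (N2) and lower semicontinuity of the norm, $f\in\cA^n$.

The functions $g^M=MD_{n+1}f^M$ satisfy the hypotheses with $n+1$ and $r/2$. Let $t_M\to t$, and use (a) to extract a subsequence along which $g^M(t_M)\to g$. The functions $M(f^M-f^M|_{x_{n+1}=0})(t_M)$ are line integrals of $g^M(t_M)$. They converge to a function $h(m,y)$ with $D_yh=g$, where we omit the other arguments.

Take independent samples $(x_j)$ of $m$ and $(x_j')$ of $m'$, and replace $x_j$ by $x_j'$ for $j=n+1,\dots,M$ in turn. Put $m_s=(1-s)m+sm'$. Almost surely, and uniformly in $j$, the $j$th replacement changes $f^M(t_M)$ by
\[
\tfrac1M\big(h(m_{j/M},x_j')-h(m_{j/M},x_j)+o(1)\big).
\]
Summing and using the law of large numbers shows that $h$ is a first variation of $f(t)$. Thus $g=D_mf(t)$, whatever the subsequence and the times $t_M$. This gives continuity of $D_mf$ and convergence uniformly in time. For the other derivatives the argument is the same, with the fundamental theorem of calculus identifying the limit.
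\end{proof}

Apply (b) repeatedly to $f^M=f^{[M]}$. It follows that a function in $\cA^n$ has derivatives of every order in $(q,y,m)$, and that each belongs to some class $\cA^{n'}$. By (N2), applied with $(n+1)M$ points, the norms of $f(t,q,x_{i_1},\dots,x_{i_n},m_\bx)$ are uniformly bounded even when indices repeat.

\subsection{The Main Result}

Given $K,r_0>0$, set
\[
\Lambda=2K/r_0,\qquad r(t)=r_0e^{-(\Lambda+1)(T-t)},\qquad r_1=r(0).
\]
For $\gamma\ge\Lambda$, define
\[
[g]=\int_0^Te^{-\gamma(T-t)}|g(t)|_{r(t)}\,dt .
\]

\begin{lemma}\label{lem:lin}
Suppose that $q\,a(t,m_\bx)$ and the scalar components of the vector fields $c_1,\dots,c_M$ are continuous, and that each has $\|\cdot\|_{2r_0}\le K$ at all times. If $[g]<\infty$, then the solution of
\[
\cL f+\sum_jc_j\cdot D_jf=-g,\qquad f(T)=0,
\]
satisfies
\begin{equation}\label{eq:lin}
\sup_te^{-\gamma(T-t)}|f(t)|_{r(t)}\le[g],\qquad\sum_i[\partial_if]\le\frac{[g]}{r_1},\qquad[D_1f]\le\frac C{\sqrt{\varepsilon\gamma}}\,[g].
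\end{equation}
The constant $C$ depends only on $d,K,r_0$ and an upper bound for $T$.
\end{lemma}

\begin{proof}
The characteristics keep $q$ in $[0,1]$. The Feynman--Kac formula therefore defines $f$, which is smooth in $(q,\bx)$ with derivatives continuous in $t$. Differentiate the equation and apply the maximum principle to each $\partial^\beta f$. The commutator terms carry at least one derivative of a coefficient, so
\[
\|f(t)\|\ll\mathsf F(t):=\int_t^T\big(\|g(s)\|+\omega\,\partial_r\|f(s)\|\big)ds,\qquad\omega(r)=\frac{Kr}{2r_0-r}.
\]
Since $\omega(0)=0$, the truncation $\mathsf F_n$ of this formal series at degree $n$ satisfies
\[
-\partial_t\mathsf F_n\ll\|g\|+\omega\,\partial_r\mathsf F_n.
\]
For $r\le r_0$ we have $\omega\le\Lambda r$ and $\omega'\le\Lambda$. Hence $\mathsf G=(1+\partial_r)\mathsf F_n$ satisfies
\[
-\partial_t\mathsf G\le|g|_r+\Lambda r\,\partial_r\mathsf G+\Lambda\mathsf G.
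\]
Along $r=r(t)$, this gives
\[
-\frac d{dt}\big(e^{-\gamma(T-t)}\mathsf G\big)+e^{-\gamma(T-t)}r(t)\,\partial_r\mathsf G\le e^{-\gamma(T-t)}|g|_{r(t)}.
\]
Integrating and letting $n\to\infty$ proves the first two estimates.

Now write the equation as $\partial_tf+\varepsilon\Delta f=-\tilde g$, with all first-order terms included in $\tilde g$. The second estimate gives $[\tilde g]\le C[g]$. The heat kernel is a product over the $M$ points, so
\[
|D_1e^{\varepsilon\tau\Delta}h|_r\le C_d(\varepsilon\tau)^{-1/2}|h|_r .
\]
Since $r(t)$ is increasing, Duhamel's formula yields
\[
[D_1f]\le C_d\,[\tilde g]\int_0^\infty(\varepsilon\tau)^{-1/2}e^{-\gamma\tau}d\tau ,
\]
which is the third estimate.
\end{proof}

For symmetric pairs $Y$ and $Y'=(V',U')$, put
\[
B(Y,Y')=\Big(\sum_jA_j[Y]\cdot D_jV',\ \sum_jA_j[Y]\cdot D_jU'-\tfrac12A_1[Y]\cdot A_1[Y']\Big).
\]
The equations in \eqref{eq:M} read $\cR(Y):=\cL Y-B(Y,Y)+(\vartheta L,0)=0$. By (N3), we have $\|A_j[Y]\|\ll\partial_r\|Y\|$; this is where symmetry absorbs the factor $M$. It follows that $\|B(Y,Y')\|\ll2\,\partial_r\|Y\|\,\partial_r\|Y'\|$, and therefore
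\begin{equation}\label{eq:B}
|B(Y,Y')|_r\le2\big(|Y|_r\,\partial_r|Y'|_r+|Y'|_r\,\partial_r|Y|_r\big).
\end{equation}

\begin{proposition}[Stability]\label{prop:stab}
Let $\bar Y=(\bar V,\bar U)$ be a symmetric pair, $C^1$ in time, with $\bar Y(T)=0$. Suppose that $\|\bar Y\|_{4r_0}+\|qa\|_{4r_0}\le K_0$ at all times, and put
\[
\delta=\int_0^T\|\cR(\bar Y)\|_{4r_0}\,dt .
\]
If $\delta\le\delta_0$, then \eqref{eq:M} has a classical solution $Y$, and
\[
\sup_t\|Y-\bar Y\|_{r_1}\le C\delta .
\]
The positive constants $\delta_0,r_1,C$ depend only on $d,K_0,r_0$ and on upper bounds for $T$ and $1/\varepsilon$.
\end{proposition}

\begin{proof}
Write $\bar A_j=A_j[\bar Y]$. For a symmetric pair $g=(g_1,g_2)$, define $y=(v,z)$ by $y(T)=0$ and
\[
\cL v-\sum_j(\bar A_j+MD_j\bar V)\cdot D_jv=-g_1,\qquad\cL z-\sum_j\bar A_j\cdot D_jz=-g_2 .
\]
The drifts commute with permutations, so $y$ is a symmetric pair. By (N1) and (N3), Lemma~\ref{lem:lin} applies to both equations, with $K$ depending only on $K_0$ and $r_0$.

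The pair $\bar Y+y$ solves \eqref{eq:M} exactly when
\begin{equation}\label{eq:fix}
g=\cR(\bar Y)-Ng-B(y,y),
\end{equation}
where
\[
Ng=\Big(\sum_jD_jz^j\cdot D_j\bar V,\ \ \sum_jA_j[y]\cdot D_j\bar U-\bar A_1\cdot A_1[y]\Big).
\]
The sum $\sum_j|D_j\bar Y|_{r_0}$ is bounded, and the norms are invariant under permutations. By \eqref{eq:lin},
\begin{align*}
[(Ng)_1]&\le C[D_1z]\le C\gamma^{-1/2}[g_2],\\
[(Ng)_2]&\le C\big(M[D_1v]+[D_1z]\big)\le C[g_1]+C\gamma^{-1/2}[g_2],
\end{align*}
with $C$ independent of $\gamma$ and $M$. For the norm $[g]_*=[g_1]+\gamma^{-1/4}[g_2]$ and $\gamma\ge1$, the operator $N$ thus has norm at most $C\gamma^{-1/4}$. Fix $\gamma$ so large that this is at most $1/2$.

By \eqref{eq:B} and the first two estimates in \eqref{eq:lin},
\[
[B(y,y')]_*\le C[g]_*[g']_* .
\]
Moreover, $[\cR(\bar Y)]_*\le C\delta$. For small $\delta$, the right-hand side of \eqref{eq:fix} is therefore a contraction of the ball $[g]_*\le4[\cR(\bar Y)]_*$. Its fixed point satisfies $\sup_t\|y\|_{r_1}\le C\delta$. The spatial derivatives of $y$ are continuous in time. Hence $g$ is continuous by \eqref{eq:fix}, and the solution is classical.
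\end{proof}

\begin{theorem}[Mean-Field Limit]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\theta=\vartheta M$, and let $m_0\in\cP$.
\begin{enumerate}
\item[(i)] Let $T,\vartheta,\varepsilon>0$ be any parameters for which Problem~\ref{prob} has an analytic solution $(V,U)$. Then this is its only analytic solution. For all large $M$, system \eqref{eq:M} has a classical solution $Y^M=(V^M,U^M)$, and the game has exactly one Nash equilibrium, $u^k=-A_k[Y^M]$. Uniformly in $(t,q,\bx)$ and $k$,
\begin{equation}\label{eq:rate}
|V^M-V^{[M]}|+|U^M-U^{[M]}|+\big|A_k[Y^M]-A(t,q,x_k,m_\bx)\big|\le\frac CM .
\end{equation}
Moreover, $\E\sup_tW_1(m^M_t,m_t)\to0$, where $m$ solves \eqref{eq:flow} from $m_0$ and $Q_0=1$.
\item[(ii)] Fix any two of the parameters $T$, $\vartheta$, $1/\varepsilon$. If the third is sufficiently small, then Problem~\ref{prob} has an analytic solution.
\end{enumerate}
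\end{theorem}

\begin{proof}
(i) Take $\bar Y=(V^{[M]},U^{[M]})$. Omitting the arguments $t,q,m_\bx$, the chain rule gives
\begin{gather*}
MD_j\bar V=D_mV(x_j),\qquad D_j\bar U=\delta_{1j}D_xU(x_1)+\tfrac1MD_mU(x_1,x_j),\\
\bar A_j=A(x_j)+\tfrac1MD_mU(x_j,x_j),\\
\Delta\bar V=\int\div_yD_mV\,dm_\bx+\tfrac1{M^2}\sum_j\tr D^2_{mm}V(x_j,x_j),\\
\Delta\bar U=\Delta_xU+\int\div_yD_mU\,dm_\bx+\tfrac2M\tr D_xD_mU(x_1,x_1)+\tfrac1{M^2}\sum_j\tr D^2_{mm}U(x_1,x_j,x_j).
\end{gather*}
By \eqref{eq:limit}, the leading terms in $\cR(\bar Y)$ cancel. What remains is $1/M$ times finitely many averages of products of derivatives of $V$ and $U$. By the remarks after Lemma~\ref{lem:comp}, there is a fixed $r_0>0$ such that $\|\cR(\bar Y)\|_{4r_0}\le C/M$.

For large $M$, Proposition~\ref{prop:stab} gives $Y^M$ with $\|Y^M-\bar Y\|_{r_1}\le C/M$. This implies \eqref{eq:rate}, by (N3). Lemma~\ref{lem:nash} shows that the equilibrium and $Y^M$ are unique. Every analytic solution is thus the limit of the same sequence $Y^M$, so there is only one. Finally, $A$ and $a$ are Lipschitz in $(q,x,m)$, and the equilibrium drift differs from $-A$ by $O(1/M)$. The standard coupling with independent copies of the limiting diffusion \cite{Sz} gives the convergence of $m^M$.

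(ii) We first solve \eqref{eq:M} for every $M$, with uniform bounds. If $T$ or $\vartheta$ is the small parameter, apply Proposition~\ref{prop:stab} with $\bar Y=0$, for which $\delta\le C\vartheta T$.

If $\varepsilon$ is large, take $\bar Y=(\vartheta f,0)$, where $\cL f=-L$ and $f(T)=0$. By Lemma~\ref{lem:lin}, the functions $f$ and $\tilde g=L-qa\,\partial_qf$ have bounded norms at some radius $2r$, uniformly in $M$ and $\varepsilon$. We have
\[
D_jf(t)=\int_t^Te^{\varepsilon(s-t)\Delta}D_j\tilde g(s)\,ds .
\]
Every derivative of $D_j\tilde g$ has zero mean in $x_j$. The heat semigroup therefore reduces its supremum by a factor $C_de^{-\varepsilon(s-t)}$. Hence $\sum_j\|D_jf\|_r\le C/\varepsilon$, and $\cR(\bar Y)=-B(\bar Y,\bar Y)$ has norm $O(\varepsilon^{-2})$. Proposition~\ref{prop:stab} applies again.

In each case $\sup_{M,t}\|Y^M\|_{r_1}<\infty$, and the equations bound $\partial_tY^M$ uniformly. By Lemma~\ref{lem:comp}, along a subsequence $V^M\to V\in\cA^0$ and $U^M\to U\in\cA^1$, together with all their rescaled derivatives. In particular, $A_1[Y^M]\to A=D_mV+D_xU$. Furthermore,
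\begin{align*}
\Delta U^M&=\Delta_1U^M+\frac1M\sum_{j\ge2}\div_j(MD_jU^M)\to\Delta_xU+\int\div_yD_mU\,dm,\\
\sum_jA_j\cdot D_jU^M&\to A\cdot D_xU+\int A\cdot D_mU\,dm,
\end{align*}
and likewise for $V^M$. Passing to the limit in the time-integrated form of \eqref{eq:M} gives \eqref{eq:limit}.
\end{proof}

We do not know whether Problem~\ref{prob} has an analytic solution for all parameters, even when $\Phi$ is convex.

\begin{remark}\label{rem:ill}
The following computation on $\R^2$ explains why we work with analytic data. Take $a=0$ and $\vartheta L=\int(2x_1^2+8x_2^2)\,dm$. Up to functions of time, $U=\frac12x_1^2+x_2^2$ and $V=\int U\,dm$ satisfy the equations \eqref{eq:limit}. Perturb $V$ by $v(t,y)$ and $U$ by $x\cdot z(t,y)$, where $y=\int x\,dm$. The linearized equations are
\[
\partial_tv=\sum_{j=1}^2j\,y_j(3\partial_jv+z_j),\qquad\partial_tz_j=\sum_{l=1}^22l\,y_l\,\partial_lz_j+j(z_j-\partial_jv).
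\]
For $y_1,y_2>0$, they have the solutions
\[
v=e^{\lambda(T-t)}y_1^{2in}y_2^{-in},\qquad z_j=\frac j{\lambda-j}\,\partial_jv,\qquad(\lambda-1)(\lambda-2)=2in .
\]
One root has $\operatorname{Re}\lambda\sim\sqrt n$. The amplification thus exceeds every power of the frequency, for every $\varepsilon>0$.
\end{remark}

\section{Comparison with the Mean-Field Game}\label{sec:gap}

Fix $T$ and $\varepsilon$, and let $m_0$ have a density bounded above and away from zero. Let $\bar m$ be the heat flow from $m_0$, with survival probability $\bar Q$. Define $p=Dw_1$ and $\sigma$ by
\[
-\partial_tw_1-\varepsilon\Delta w_1=F[\bar m],\quad w_1(T)=0,\qquad\partial_t\sigma-\varepsilon\Delta\sigma=\div(p\,\bar m),\quad\sigma(0)=0 .
\]
The function $\sigma$ is bounded and has zero mean. So $m^h=\bar m+h\sigma$ is a flow of probability densities for small $|h|$.

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{ass} hold, and let $\vartheta$ be small. Let $m$ be the limit of the Nash equilibria. Problem \eqref{eq:MFC} has a unique optimal flow $m^*$, and
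\[
\Phi(m)-\Phi(m^*)=\frac{\vartheta^2}2\,\frac{d^2}{dh^2}\Big|_{h=0}\Phi(\bar m+h\sigma)+O(\vartheta^3).
\]
\end{theorem}

\begin{proof}
The Bellman equation of \eqref{eq:MFC} is
\[
\cG_0V^*-\frac12\int|D_mV^*|^2dm+\vartheta L=0,\qquad V^*(T)=0.
\]
The proofs of Proposition~\ref{prop:stab} and Theorem~\ref{thm:main}(ii) apply to it, with the second unknown removed and $B(V,V')=\frac M2\sum_jD_jV\cdot D_jV'$. In this case $N=0$. So there is a solution $V^*\in\cA^0$ for small $\vartheta$. Put $A^*=D_mV^*$. The cost in \eqref{eq:MFC} equals $V^*(0,1,m_0)+\frac12\iint|u+A^*|^2dm_t\,dt$. Hence the flow $m^*$ of the feedback $-A^*$ is the unique minimizer.

Consider the linear equations, with zero terminal data,
\[
\cG_0V_1+L=0,\qquad(\cG_0+\varepsilon\Delta_x)U_2+\tfrac12|G|^2=0,\qquad G:=D_mV_1 .
\]
By Lemmas~\ref{lem:lin} and \ref{lem:comp}, they have solutions in $\cA^0$ and $\cA^1$. The function $V_1$ is the remaining loss along the heat flow, so $G(t,\bar Q_t,\bar m_t,\cdot)=p(t,\cdot)$. The function $S=\int U_2\,dm$ satisfies $\cG_0S+\frac12\int|G|^2dm=0$, and
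\[
D_mS=D_xU_2+R,\qquad R(x,m):=\int D_mU_2(y,m,x)\,dm(y).
\]

Restricted to $M$ points, the pair $(\vartheta V_1-2\vartheta^2S,\ \vartheta^2U_2)$ has residual $O(\vartheta^3+1/M)$ in \eqref{eq:M}. The same holds for $\vartheta V_1-\vartheta^2S$ in the planner's equation. Applying Proposition~\ref{prop:stab} and letting $M\to\infty$, we obtain
\[
D_mV=\vartheta G+O(\vartheta^2),\qquad A-A^*=-\vartheta^2R+O(\vartheta^3).
\]
We have $V(0,1,m_0)=\vartheta\Phi(m)$. Differentiate $V$ along $m^*$, which stays within $O(\vartheta)$ of $\bar m$. This gives
\[
\vartheta\big(\Phi(m)-\Phi(m^*)\big)=-\iint(A-A^*)\cdot D_mV\,dm_t^*\,dt=\vartheta^3I+O(\vartheta^4),
\]
where $I=\iint R\cdot p\,d\bar m_t\,dt$ and $R$ is evaluated along $(\bar Q,\bar m)$.

It remains to identify $I$. Along $m^h$, the time derivative of a function $f$ is
\[
\cG_0f-h\int D_mf\cdot p\,d\bar m_t .
\]
Let $G^h=p+O(h)$ denote $G$ evaluated along $m^h$. Integrate the time derivatives of $V_1$ and of $\int U_2(t,Q^h_t,y,m^h_t)\,d\bar m_t(y)$. Their initial values do not depend on $h$, so
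\begin{align*}
\Phi(m^h)&=\Phi(\bar m)-h\iint p\cdot G^h\,d\bar m_t\,dt,\\
\frac12\iint|p|^2d\bar m_t\,dt&=\frac12\iint|G^h|^2d\bar m_t\,dt+hI+O(h^2).
\end{align*}
The second identity says that $\iint p\cdot(G^h-p)\,d\bar m_t\,dt=-hI+O(h^2)$. Therefore
\begin{equation}\label{eq:taylor}
\Phi(m^h)=\Phi(\bar m)-h\iint|p|^2d\bar m_t\,dt+h^2I+O(h^3),
\end{equation}
which completes the proof.
\end{proof}

\begin{corollary}
Consider Example~\ref{ex:att} under the hypotheses of Proposition~\ref{prop:sink}, with $m_0$ as above. Suppose that $F[\bar m]$ is not a function of time alone. Then the following statements hold for all small $\vartheta>0$.
\begin{enumerate}
\item[(a)] If $d^{att}$ is nonincreasing and concave on the range of $\cT_\eta$, then $\Phi(m)>\Phi(m^*)$.
\item[(b)] If $d^{att}(s)=\lambda e^{-s/\varsigma}$ with $\lambda,\varsigma>0$, each $\mu_t$ is a Dirac mass, and $\bar Q_T>1/e$, then $\Phi(m)<\Phi(m^*)$.
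\end{enumerate}
\end{corollary}

\begin{proof}
Put $\ell_t=\int_0^td^{att}(\cT_\eta(m^h_s,\mu_s))\,ds$, and let primes denote derivatives at $h=0$. Then
\[
\Phi'=-\int_0^Td^H\bar Q\,\ell'\,dt,\qquad\Phi''=\int_0^Td^H\bar Q\,\big((\ell')^2-\ell''\big)dt .
\]
The hypothesis gives $p\not\equiv0$. By \eqref{eq:taylor}, $\Phi'\ne0$, and so $\ell'\not\equiv0$. In case (a), convexity of $\cT_\eta$ gives $\ell''\le0$, and hence $\Phi''>0$. In case (b), $\cT_\eta$ is affine in $m$, and the Cauchy--Schwarz inequality gives $(\ell')^2\le\ell\,\ell''$. Since $\ell<1$, we get $\Phi''<0$.
\end{proof}

Case (a) is free riding, as in Section~\ref{sec:mot}. In case (b), a defender who approaches the attackers makes it more worthwhile for the others to do so. This resembles the encouragement effect of \cite{BH}.

\section{The Unregularized Wasserstein Distance}\label{sec:W2}

Throughout this section $\eta=0$, and $T$ and $\varepsilon$ are arbitrary.

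\subsection{Exact Equilibria}

Consider Example~\ref{ex:track}, with densities $\mu_t$ bounded above and away from zero. The coupling is continuous, monotone and uniformly Lipschitz in $x$. By the standard theory \cite{LL}, system \eqref{eq:MFG} has a unique solution from any initial time and measure, with $Dw$ and $D^2w$ uniformly bounded.

Fix a continuous $g\not\equiv0$ with $|g|\le\frac12$ and $\int g\,d\mu_T=0$. For $h\in[0,1]$, put $\rho_h=(1+hg)\mu_T$. Given $t<T$, let $(w^h,m^h)$ solve \eqref{eq:MFG} from $m_t=\rho_h$.

\begin{theorem}\label{thm:nogo}
Let $\vartheta>0$, and suppose that \eqref{eq:M} has classical solutions $Y^M$ (see \cite{BF} for the solvability of such uniformly parabolic systems). Let $X$ be the equilibrium started at time $t$ from $\rho_h^{\otimes M}$, and put
\[
e_M(t)=\sup_{h\in[0,1]}\ \sup_{s\in[t,T]}\E\big|A_1[Y^M](s,X_s)-Dw^h(s,X^1_s)\big|^2 .
\]
Then $\liminf_Me_M(t)>0$ for every $t<T$ sufficiently close to $T$.
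\end{theorem}

\begin{proof}
Suppose that $e_M(t)\to0$ along a subsequence. Let $\bar X$ be the diffusion with drift $-Dw^h$, and set
\[
V_h=\vartheta\int_t^T\cT_0(m^h_s,\mu_s)\,ds,\qquad U_h(x)=\frac12\E_{t,x}\int_t^T|Dw^h(s,\bar X_s)|^2ds,\qquad S_h=\int U_h\,d\rho_h .
\]
Couple each $X^k$ with a copy of $\bar X$ having the same starting point and noise. Gr\"onwall's lemma gives $\E V^M(t,X_t)\to V_h$. It also gives $\E[U^M(t,X_t)\,|\,X^1_t=\cdot\,]\to U_h$ in $L^1$, uniformly in $h$. From the definition of $e_M$ at $s=t$,
\[
D_x\E\big[(MV^M+U^M)(t,X_t)\,\big|\,X_t^1=x\big]\to Dw^h(t,x)\quad\text{in }L^2 .
\]
By the Poincar\'e inequality, $\E[MV^M(t,X_t)\,|\,X^1_t=\cdot\,]\to w^h(t)-U_h$ in $L^1$ modulo constants, uniformly in $h$. The integral of the left-hand side against $g\mu_T$ is $\frac d{dh}\int V^M(t)\,d\rho_h^{\otimes M}$. Hence
\[
V_1-V_0=\int_0^1\!\!\int\big(w^h(t)-U_h\big)\,g\,d\mu_T\,dh .
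\]

On the other hand, $\varphi_{m\to\mu}$ is a subgradient of $\cT_0(\cdot,\mu)$. Testing the equation for $w^h$ against the flow $m^{h'}$ therefore gives
\[
V_{h'}+S_{h'}\ge V_h+S_h+(h'-h)\int w^h(t)\,g\,d\mu_T .
\]
So $V_h+S_h$ is convex in $h$, with derivative $\int w^h(t)g\,d\mu_T$ almost everywhere. Subtracting, we obtain
\begin{equation}\label{eq:effort}
S_1-S_0=\int_0^1\!\!\int U_h\,g\,d\mu_T\,dh .
\end{equation}

We show that \eqref{eq:effort} fails when $\tau=T-t$ is small. Differentiating the equation for $w^h$ gives
\[
Dw^h(s,x)=\vartheta\,\E_{s,x}\int_s^TD\varphi_{m^h_r\to\mu_r}(\bar X_r)\,dr .
\]
As $\tau\to0$, these potentials converge uniformly to $\varphi_h=\varphi_{\rho_h\to\mu_T}$. By semiconcavity, their gradients at points $x'\to x$ converge to $D\varphi_h(x)$ wherever the latter exists. Thus
\[
\frac{6\,U_h}{\vartheta^2\tau^3}\to|D\varphi_h|^2\quad\text{boundedly and a.e.},\qquad\frac{6\,S_h}{\vartheta^2\tau^3}\to W_2^2(\rho_h,\mu_T).
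\]
If \eqref{eq:effort} held along a sequence $\tau\to0$, we would get
\begin{align*}
W_2^2(\rho_1,\mu_T)&=\int_0^1\!\!\int|D\varphi_h|^2\frac g{1+hg}\,d\rho_h\,dh\\
&\le\frac12\int_0^1W_2^2(\rho_h,\mu_T)\,dh\le\frac14W_2^2(\rho_1,\mu_T).
\end{align*}
This is impossible, since $\rho_1\ne\mu_T$.
\end{proof}

\subsection{Approximate Equilibria}\label{sec:threshold}

An MFG is often justified by showing that it yields $o(1)$-Nash equilibria. The next result shows that this test does not single out the MFG when the cost is shared. The scale $\sqrt M$ is familiar from bounds on the influence of players in \cite{FLP,AS}. The construction in (ii) combines a linear contract, as in \cite{HM}, with a short final stage in which play need not be optimal, as in \cite{Ra}.

\begin{theorem}\label{thm:threshold}
Consider Example~\ref{ex:att} with $\eta=0$, a Lipschitz and strictly decreasing $d^{att}$, any $m_0\in\cP$, and weights $\theta=\theta_M$.
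\begin{enumerate}
\item[(i)] If $\theta\le c\sqrt M$, then every $\kappa$-Nash equilibrium with $|u^k|\le\bar u$ satisfies
\[
\frac1M\sum_k\E\int_0^T|u^k|^2dt\le C\Big(\kappa+\frac{\theta^2}{M^2}\Big),
\]
where $C$ depends only on $c$, $\bar u$ and the data.
\item[(ii)] Suppose that $\theta/\sqrt M\to\infty$ and $\theta=O(M)$. For every bounded Borel vector field $b(t,x)$, there are $\kappa_M$-Nash equilibria with $\kappa_M\to0$ and $|u^k|\le\|b\|_\infty+1$ whose empirical flows converge in probability to the flow with drift $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use throughout that $|\Phi(m)-\Phi(m')|\le C\int_0^TW_1(m_t,m_t')\,dt$.

(i) Let $e(t)=\frac1M\sum_k\E\int_t^T|u^k|^2$, with $e=0$ after $T$. If defender $k$ stops steering at time $t$, the law is multiplied by $\mathcal E_k$, the stochastic exponential of $-(2\varepsilon)^{-1/2}\int_t^Tu^k\cdot dW^k$. The equilibrium condition gives
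\[
\frac12\E\int_t^T|u^k|^2\le\kappa+\theta\,\E[(\mathcal E_k-1)\Phi].
\]
The variables $\mathcal E_k-1$ are orthogonal to one another and to $L^2(\cF_t)$. Also,
\[
\E(\mathcal E_k-1)^2\le C\,\E\int_t^T|u^k|^2.
\]
Indeed, It\^o's isometry gives this bound for the exponential stopped on reaching $2$, and hence for the probability of reaching $2$. Since $u^k$ is bounded, the remaining increment has second moment at most a constant times that probability. Averaging over $k$, we find
\[
\tfrac12e(t)\le\kappa+\frac{C\theta}{\sqrt M}\sqrt{e(t)}\ \big\|\Phi-\E[\Phi|\cF_t]\big\|_{L^2}.
\]

Let $\Phi^0$ be the loss along the paths with their drifts after time $t$ removed. By the Efron--Stein inequality, its variance given $\cF_t$ is at most $C/M$. Moreover, $|\Phi-\Phi^0|\le\frac CM\sum_k\int_t^T|u^k|$. Splitting this integral at $t+\delta$ gives
\[
\big\|\Phi-\E[\Phi|\cF_t]\big\|_{L^2}\le C\big(M^{-1/2}+\sqrt{\delta\,e(t)}+\sqrt{e(t+\delta)}\big).
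\]
For $\delta$ small, independently of $M$, Young's inequality yields $e(t)\le C(\kappa+\theta^2/M^2+e(t+\delta))$. Finitely many iterations prove (i).

(ii) Fix $\tau=T-\delta$. Let $m$ be the flow with drift $b$ before $\tau$ and no drift afterwards. We first find a smooth field $\xi$ on $[\tau,T]$, with $|\xi|\le1$, whose use changes the loss.

Take a smooth probability density $\rho$ and a cutoff $\chi\ge0$ supported in $(\tau,T)$. Since $m$ is smooth and positive there, the flow $m+h\chi(t)(\rho-m)$ is generated by such a field $\xi$ when $h>0$ is small. If $m_t=\mu_t$ throughout $(\tau,T)$, any nonzero perturbation of this form increases $\Phi$. Otherwise, choose $\chi\not\equiv0$ and $\rho$ with $W_2(\rho,\mu_t)<W_2(m_t,\mu_t)$ on the support of $\chi$. Then $\Phi$ decreases, by convexity of $W_2^2$. In both cases, the loss $\Gamma(\lambda)$ obtained by using $\lambda\xi$ after $\tau$ satisfies $\Gamma(0)\ne\Gamma(1)$.

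In the finite game, let $\Gamma^M(\lambda)$ be the expected loss given $\cF_\tau$ when everyone uses $\lambda\xi$ after $\tau$. It is continuous in $\lambda$, and it changes by at most $C/M$ when one path is changed. Put
\[
\zeta_k=-\int_0^\tau b(t,X^k_t)\cdot dX^k_t+\frac12\int_0^\tau|b(t,X_t^k)|^2dt,\qquad\Theta=\frac{\Gamma(0)+\Gamma(1)}2+\frac1\theta\sum_j(\zeta_j-\bar\zeta),
\]
where $\bar\zeta$ is the mean of $\zeta_k$ under the drift $b$. Let $\lambda^*$ be the least $\lambda\in[0,1]$ for which $\Gamma^M(\lambda)$ equals the median of $\Gamma^M(0)$, $\Theta$ and $\Gamma^M(1)$. Every defender uses $b$ before $\tau$ and $\lambda^*\xi$ afterwards.

Suppose that defender $k$ uses any strategy $\tilde u$ instead, and let $\tilde e=\tilde\E\int_0^\tau|\tilde u-b|^2$. Then
\[
\tilde\E\Big[\zeta_k+\frac12\int_0^\tau|\tilde u|^2\Big]=\frac{\tilde e}2,\qquad\tilde\E\zeta_k^2\le C(1+\tilde e).
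\]
Let $H_k$ be the same median, computed with the path of defender $k$ replaced by a fixed path and $\zeta_k$ replaced by zero. Its law does not depend on $\tilde u$. Since $\theta=O(M)$, the error
\[
\theta\,\Gamma^M(\lambda^*)-\theta H_k-\zeta_k
\]
is always bounded by $2|\zeta_k|+C$. It vanishes when both medians equal their second arguments. By the law of large numbers and Chebyshev's inequality, this fails with probability at most $o(1)+C(M+\tilde e)/\theta^2$. The expected error is therefore $o(1)(1+\tilde e)$, uniformly in $\tilde u$.

After $\tau$ the others ignore defender $k$, so it can change $\theta\Phi$ by at most $C\delta$, with $C$ independent of $\delta$. Its cost is thus at least
\[
\theta\,\E H_k+\tfrac12\tilde e-o(1)(1+\tilde e)-C\delta .
\]
If it complies, its cost is at most $\theta\,\E H_k+o(1)+\delta/2$. The profile is therefore a $(C\delta+o(1))$-Nash equilibrium. Finally, let $\delta=\delta_M\to0$ sufficiently slowly. Until $T-\delta_M$ the defenders are independent diffusions with drift $b$, and afterwards their drifts are bounded. Hence their empirical flow converges to the flow with drift $b$.
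\end{proof}

\end{document}
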